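# PolyTest: Sharp detection of sparse means under a variance bound, with factor adjustment under four moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a few of $p$ means are nonzero is a basic problem of large-scale inference. Its sharp theory largely assumes a known noise distribution, whereas real data are often skewed, heavy-tailed and driven by latent factors. We propose a test built from $U$-statistics of growing order. For $n$ observations with independent coordinates, subject only to a known variance bound, we find the exact minimax boundary for detecting $p^{1-\beta}$ signals, $1/2<\beta<1$, whenever $\log p/n\to\gamma\in[0,\infty)$. It is the Gaussian boundary of Ingster, Donoho and Jin if $\gamma=0$, and a strictly higher explicit curve if $\gamma>0$. One tuning-free statistic attains it for all $\beta$ and $\gamma$, and its level is controlled in finite samples whenever the covariance matrix is at most the identity. We then treat approximate factor models with bounded fourth moments, incoherent loadings and $\log p=o(n)$, where the error covariance has bounded norm and a diagonal bounded away from zero. A factor-adjusted version of the test attains the Gaussian boundary at the unknown idiosyncratic variances. It requires no independence across coordinates, no lower bound on factor strength and no estimate of the number of factors.

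## 1 Introduction

Sparse signal detection is well understood for independent Gaussian data. Suppose that $p^{1-\beta}$ of $p$ means have size $\sqrt{2r\log p/n}$, that the others vanish, and that we have $n$ observations with unit noise variance. Ingster (1997) showed that the signals can be detected if $r>\rho_0(\beta)$ and cannot be if $r<\rho_0(\beta)$, where
$$
\rho_0(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le 3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}\tag{1}
$$
Donoho and Jin (2004) showed that higher criticism attains this boundary adaptively. Boundaries for other known null distributions are given by Cai and Wu (2014) and Kotekal (2022), and correlated Gaussian noise is treated by Hall and Jin (2010).

In genomics, imaging and finance, the noise distribution is unknown and the coordinates share common factors. For multiple testing, Fan, Ke, Sun and Zhou (2019) addressed both difficulties with FarmTest, which combines robust estimation with factor adjustment. They suggested in closing that these ideas should also apply to higher criticism for dependent, non-Gaussian data. This raises the question of what the detection boundary for such data is.

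The main obstacle is calibration. For $\beta<3/4$, higher criticism looks for a small relative excess among polynomially many tail events. It therefore needs null tail probabilities whose relative error is polynomially small in $p$. Normal and bootstrap approximations do not provide this when $p$ is much larger than $n$. Delaigle, Hall and Jin (2011) used bootstrapped $t$-statistics, and for $p\gg n$ their detection region falls short of (1) when $\beta$ is near $1/2$. Zhong, Chen and Xu (2013) studied thresholding tests under light tails, mixing and $\log p=o(n^{1/3})$. Arias-Castro and Wang (2017) obtained distribution-free tests by assuming symmetry. Under moment conditions alone, Li, Chen, Wang and Yu (2023) derived rates, without sharp constants, for the related change point problem.

We avoid tail calibration altogether and proceed in three steps.

1. For independent coordinates with variances at most one and $\log p/n\to\gamma<\infty$, we determine the exact boundary $\rho_\gamma(\beta)$. It equals (1) if and only if $\gamma=0$. Thus unknown skewed and heavy-tailed distributions cost nothing to first order when $\log p=o(n)$, although even the central limit theorem is not uniform over this class.
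2. We show that a single statistic attains $\rho_\gamma$ for all $\beta$ and $\gamma$. For $\beta<2/3$ and signals of equal magnitude, it does so over all distributions whose covariance is at most the identity.
3. Under the approximate factor model of Assumption 1 below, which includes bounded fourth moments, and with $\log p=o(n)$, a data-driven version attains (1) at the idiosyncratic variances.

Several ingredients have precedents. Our $U$-statistics were used at order two by Chen and Qin (2010) and at fixed orders by He, Xu, Wu and Pan (2021). We need orders proportional to $\log p$, as in the low-degree method (Kunisky, Wein and Bandeira, 2019). Products of linear or quadratic functions of the observations appear in Catoni (2012) and Waudby-Smith and Ramdas (2024). Lemma 2 is a pointwise dual form of the two-point divergence bounds of Nishiyama and Sason (2020) and Nishiyama (2021). The split between mean and fluctuation in the power analysis parallels Derrida (1991).

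Section 2 describes the procedure, Section 3 states its properties, and Section 4 discusses limitations. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the entrywise maximum norm, and $\mathbf 1_j$ for the $j$th coordinate vector. The Huber score is $\psi_\tau(x)=\operatorname{sgn}(x)\min(|x|,\tau)$. Positive constants $c,C$ may change between occurrences, and $0^0=1$. Asymptotic statements are uniform over the model under discussion.

## 2 PolyTest

### 2.1 Problem setup

We observe independent and identically distributed (IID) vectors
$$
X_i=\mu+Bf_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n.\tag{2}
$$
The factors $f_i$ and errors $\varepsilon_i$ are centered and uncorrelated with each other, with covariance matrices $I_K$ and $\Sigma_\varepsilon$. Throughout, $n,p\to\infty$ and $\gamma_n:=\log p/n\to\gamma\in[0,\infty)$.

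Fix $\beta\in(1/2,1)$ and $r>0$, and put $s=\lceil p^{1-\beta}\rceil$ and $a=\sqrt{2r\gamma_n}$. We test
$$
H_0:\mu=0\quad\text{versus}\quad H_1:\ \mu\text{ has exactly $s$ nonzero entries, each with }|\mu_j|\ge\sigma_ja.\tag{3}
$$
In Section 3.1, $\sigma_j$ is a known bound on the standard deviation of the $j$th error, normalized to one. Afterwards it is the unknown standard deviation itself. The *risk* of a test is the sum of its largest type I error and its largest type II error over the model.

### 2.2 A generic procedure

**Definition 1.** For $x\in\mathbb R^N$, let $h_0(x)=1$ and
$$
h_k(x)=\binom Nk^{-1/2}\sum_{i_1<\dots<i_k}x_{i_1}\cdots x_{i_k},\qquad H(x)=\Big(\frac{h_k(x)}{k+1}\Big)_{k=0}^N.
$$
Let $H^{(m)}(x)$ be $H(x)$ with the coordinates $k<m$ set to zero. For a matrix $W$ with columns $W_{\cdot1},\dots,W_{\cdot p}$, define
$$
T_m(W)=\frac1{2p}\bigg\{\Big\|\sum_{j=1}^pH^{(m)}(W_{\cdot j})\Big\|^2+\sum_{j=1}^p\big\|H^{(m)}(W_{\cdot j})\big\|^2\bigg\}.
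$$

The $h_k$ are rescaled coefficients of the polynomial $\lambda\mapsto\prod_i(1+\lambda x_i)$, so $T_m$ takes $O(pN^2)$ operations to compute.

Without factors we use $T_1(X)$. With factors we first adjust the data, and then discard the low orders. The reason is that a covariance $\kappa$ between two centered coordinates becomes $\kappa^k$ at order $k$. When $k$ is comparable to $\log p$, an adjustment error that merely tends to zero becomes smaller than every power of $1/p$.

Set
$$
\omega=\max\{\gamma_n^{1/8},(\log p)^{-1/2}\},\quad \tau=\gamma_n^{-1/3},\quad m=\Big\lceil\frac{3\log p}{\log(1/\omega)}\Big\rceil,\quad n_0=2\lceil\sqrt{n\log p}\,\rceil .
$$
If $\gamma=0$, then $\omega\to0$, $m=o(\log p)$ and $N:=n-n_0\sim n$.

> **Factor-adjusted PolyTest.**
>
> **Step 1.** From the first $n_0$ observations, form the differences $(X_{2i}-X_{2i-1})/\sqrt2$. Estimate each entry of their second moment matrix by the median of $\lceil24\log p\rceil$ means over disjoint groups of equal size. Let $\hat\Sigma$ be a positive semidefinite matrix nearest to the result in $\|\cdot\|_{\max}$.
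>
> **Step 2.** For each $j$, minimize $(\mathbf 1_j-c)^{\mathsf T}\hat\Sigma(\mathbf 1_j-c)$ over $\|c\|_{\max}\le1/(p\sqrt\omega)$. Let $\hat c_j$ be a minimizer and $\hat\sigma_j^2$ the minimum. Accept $H_0$ if some $\hat\sigma_j$ is zero.
>
> **Step 3.** For the remaining $N$ observations, put
> $$Y_{ij}=(X_{ij}-\hat c_j^{\mathsf T}X_i)/\hat\sigma_j,\qquad W_{ij}=\psi_\tau(Y_{ij})/(1+\sqrt\omega).$$
> Reject $H_0$ if $T_m(W)\ge p^\omega$.

## 3 Theoretical properties

### 3.1 An oracle procedure

We first suppose that the factors have been removed and that variance bounds are known. Thus $B=0$ and $\sigma_j=1$ in (3).

**Proposition 1.** *If $\mu=0$ and $\operatorname{cov}(X_1)\preceq I_p$, then $\mathbb E\,T_1(X)\le1$ for all $n$ and $p$. Hence the test that rejects when $T_1(X)\ge t$ has level at most $1/t$.*

To describe the boundary, write $a=2\sinh\eta$ and define, for $1\le\alpha\le2$,
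$$
D_\alpha(a)=\frac{\cosh\{(2\alpha-1)\eta\}}{\cosh\eta},\qquad
\Lambda_\gamma(\alpha,r)=\begin{cases}\gamma^{-1}\log D_\alpha(\sqrt{2r\gamma}),&\gamma>0,\\ r\alpha(\alpha-1),&\gamma=0.\end{cases}
$$
Then $D_2(a)=1+a^2$. For $a=\sqrt{2r\gamma_n}$ we have $D_\alpha(a)^n=p^{\Lambda_\gamma(\alpha,r)+o(1)}$ uniformly in $\alpha$. Let $\rho_\gamma(\beta)$ be the solution in $r$ of
$$
\min_{1\le\alpha\le2}\{1-\alpha\beta+\Lambda_\gamma(\alpha,r)\}=0.\tag{4}
$$
The left side is continuous in $r$, negative at $r=0$, and positive for large $r$. It is strictly increasing while it is below $1-\beta$. The solution therefore exists and is unique. For $\gamma=0$, minimizing the quadratic gives (1).

**Theorem 1.** *Consider all error distributions with independent coordinates and variances at most one. If $r<\rho_\gamma(\beta)$, then every test has risk at least $1-o(1)$. This remains true if the errors take only two values and all signals equal $a$. When $\gamma=0$, it also holds for standard Gaussian errors.*

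The Gaussian statement is Ingster's. Our main result is the converse.

**Theorem 2.** *Let $r>\rho_\gamma(\beta)$, and suppose that one of the following holds:*

*(i) the coordinates of $\varepsilon_1$ are pairwise independent, with variances at most one;*

*(ii) $\Sigma_\varepsilon\preceq I_p$, $\beta<2/3$, and all nonzero $\mu_j$ have magnitude $a$.*

*Then there is $c>0$ such that $\mathbb P\{T_1(X)\ge p^c\}\to1$ uniformly under $H_1$. In particular, the test that rejects when $T_1(X)\ge\log p$ has risk tending to zero.*

The error distributions may differ across coordinates, change with $n$, and differ between $H_0$ and $H_1$. The test does not use $\beta$, $r$ or $\gamma$.

**Corollary 1.** *For independent coordinates with variances at most one, the minimax detection boundary is $\rho_\gamma(\beta)$. If $\gamma>0$, then $\rho_\gamma(\beta)>\rho_0(\beta)$ for every $\beta\in(1/2,1)$, and*
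$$
\rho_\gamma(\beta)=\frac{e^{\gamma(2\beta-1)}-1}{2\gamma}\qquad\text{for }1/2<\beta<2/3.
$$

**Remark 1.** Both terms of $T_1$ are used in the proof. The product $\prod_i(1+aX_{ij})$ imitates a likelihood ratio, but an error distribution can make it vanish on most signal columns by placing a little mass where $X_{ij}=-1/a$. We show that when such products fail to add up to their expected size, the second term of $T_1$ is large.

### 3.2 Robust factor adjustment

We now return to model (2), with $\sigma_j^2=(\Sigma_\varepsilon)_{jj}$ unknown.

**Assumption 1.** There is a constant $M\ge3$ such that:

(i) $\mathbb E(X_{1j}-\mu_j)^4\le M$ for all $j$;

(ii) $\|\Sigma_\varepsilon\|\le M$ and $\min_j\sigma_j^2\ge1/M$;

(iii) the orthogonal projector $P_B$ onto the column space of $B$ has diagonal entries at most $M/p$.

Part (iii) holds for bounded, pervasive loadings with fixed $K$, as in Fan et al. (2019). It depends only on the column space of $B$, so it also allows arbitrarily weak factors. Errors may depend on each other and on the factors, for example through a common volatility.

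Let $(\kappa_{jl})$ be the correlation matrix of $\varepsilon_1$, and let $Y=(Y_j)$ be a generic adjusted observation from Step 3.

**Proposition 2.** *Suppose that Assumption 1 holds and $\gamma=0$. For large $n$, with probability at least $1-1/p$ over the first $n_0$ observations, the following hold conditionally on them, uniformly in $j,l$ and $\mu$:*
$$
\hat\sigma_j^2=\sigma_j^2+O(\omega),\qquad \operatorname{cov}(Y_j,Y_l)=\kappa_{jl}+O(\omega),\qquad \mathbb E(Y_j-\mathbb EY_j)^4=O(\omega^{-2}).
$$

### 3.3 The data-driven test

The rate $\omega$ may be arbitrarily slow. It is nevertheless enough for the sharp constant.

**Theorem 3.** *Suppose that Assumption 1 holds and $\log p=o(n)$. If $r>\rho_0(\beta)$, then the risk of the factor-adjusted PolyTest for problem (3) tends to zero. If $r<\rho_0(\beta)$, then every test has risk at least $1-o(1)$ over this model, even if it is given $B$, $\Sigma_\varepsilon$ and $f_1,\dots,f_n$.*

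## 4 Discussion and extensions

With independent coordinates, a variance bound suffices for the Gaussian detection boundary exactly when $\log p=o(n)$. In that regime, and under Assumption 1, latent factors and unknown variances have no first-order cost either.

Some restrictions should be kept in mind. The known variance bound in Section 3.1 cannot simply be dropped, because means are not testable without some control of the tails (Bahadur and Savage, 1956). Theorem 3 is a minimax statement: for a particular non-diagonal $\Sigma_\varepsilon$, exploiting the correlations can lower the boundary (Hall and Jin, 2010). The power results are asymptotic, the constants in Section 2.2 were chosen to simplify the proofs, and we have not studied numerical performance.

Two questions remain open. One is whether Theorem 2(ii) extends to $\beta\ge2/3$. The other is the boundary with latent factors when $\gamma>0$.

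## Appendix

## A Proofs of main results

### A.1 Preliminaries

The four lemmas below are proved in Appendix B. For $x\in\mathbb R^N$, put
$$
L(\lambda;x)=(1+\lambda^2)^{-N/2}\prod_{i=1}^N(1+\lambda x_i).
$$
Let $\mathcal Q_a$ be the set of polynomials $q(x)=q_0+2q_1x+q_2x^2$ that are nonnegative on $\mathbb R$ and satisfy $q_0+q_2=1$ and $q_2\le a^2$. This set is compact and convex, and it contains $(1\pm ax)^2/(1+a^2)$.

**Lemma 1.** *(a) For each real $\lambda$ there is a vector $v$ with $\|v\|\le2+N\lambda^2$ such that $L(\lambda;x)=\langle v,H(x)\rangle$ for all $x$. For $q\in\mathcal Q_a$,*
$$\prod_iq(x_i)\le(2+Na^2)^2\|H(x)\|^2.$$

*(b) Let $(x_i,y_i)$, $i\le N$, be IID and square integrable, with means $\nu,\nu'$ and $\mathbb Ex_1y_1=G$. If $\nu=\nu'=0$, then $\mathbb Eh_k(x)h_k(y)=G^k$. In general, for every $\delta>0$,*
$$
|\mathbb Eh_k(x)h_k(y)|\le(|G|+\delta)^k\exp(N|\nu\nu'|/\delta).
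$$

The next lemma identifies the least favorable distribution.

**Lemma 2.** *Let $1\le\alpha<2$. If $|\mathbb Ex|\ge a$ and $\operatorname{var}(x)\le1$, then some $q\in\mathcal Q_a$ satisfies $\mathbb E\,q(x)^{1-1/\alpha}\ge D_\alpha(a)^{1/\alpha}$.*

The third lemma attaches a number $\pi$ to each column. This number bounds a moment of every product from above and a truncated moment of one product from below.

**Lemma 3.** *Let $a=\sqrt{2r\gamma_n}$, $1\le R\le p$, and fix $\delta\in(0,1/2)$. Let $x_1,\dots,x_n$ be IID with variance at most one and any mean. Write $U(q)=R^{-2}\prod_iq(x_i)$. There are $u\in[0,1)$, $\pi\in(0,1]$ and $q^*\in\mathcal Q_a$ such that*
$$
\mathbb E\,U(q)^u\le p^{(4r+4)\delta}\pi\quad\text{for all }q\in\mathcal Q_a,\tag{5}
$$
$$
\mathbb E\min\{U(q^*)^{1-\delta},1\}\ge\pi e^{-C\sqrt{\log p}}.\tag{6}
$$
*The constant $C$ depends only on $\delta$, $r$ and an upper bound for $a$.*

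The last lemma replaces independence in the proof of Theorem 3.

**Lemma 4.** *Let $Z_1,\dots,Z_N$ be IID centered vectors indexed by a set $J$ with $|J|=p^{1-\beta+o(1)}$. Suppose that, uniformly over coordinates, the entries are bounded by $o(\sqrt{N/\log p})$, the variances are $1+o(1)$, and each coordinate has covariance $o(1)$ with all but $p^{o(1)}$ others. Fix $0<x<\sqrt{1-\beta}$ and $y>0$, and put $\lambda=y\sqrt{2\log p/N}$. Then*
$$
\log\sum_{j\in J}\exp\Big(\lambda\sum_iZ_{ij}\Big)\ge\{1-\beta-x^2+2xy-o_{\mathbb P}(1)\}\log p.
$$

### A.2 Proof of Proposition 1

Let $\Sigma=\operatorname{cov}(X_1)$. Its entrywise power $\Sigma^{\circ k}$ is a principal submatrix of $\Sigma^{\otimes k}$, so $\Sigma^{\circ k}\preceq I_p$ for $k\ge1$. By Lemma 1(b),
$$
\mathbb E\Big\{\sum_jh_k(X_{\cdot j})\Big\}^2=\sum_{j,l}\Sigma_{jl}^k\le p,\qquad \sum_j\mathbb Eh_k(X_{\cdot j})^2\le p.
$$
Since $\sum_{k\ge1}(k+1)^{-2}<1$, we get $\mathbb ET_1\le1$. Markov's inequality gives the level. ∎

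### A.3 Proof of Theorem 1

Let $P_0$ put masses $e^{-\eta}/(2\cosh\eta)$ and $e^{\eta}/(2\cosh\eta)$ at the points $x_+=e^\eta$ and $x_-=-e^{-\eta}$, respectively. Let $P_1$ exchange the two masses. Both laws have variance one, and their means are $0$ and $a$. The likelihood ratio $dP_1/dP_0$ equals $t_\pm=e^{\pm2\eta}$ at $x_\pm$, so
$$\mathbb E_{P_0}(dP_1/dP_0)^\alpha=D_\alpha(a).$$

Under $H_0$, draw every entry from $P_0$. Under $H_1$, take $s$ disjoint blocks of $b=\lfloor p/s\rfloor$ columns. Choose one column uniformly in each block, independently across blocks, and draw its entries from $P_1$. Draw all other entries from $P_0$.

Under $H_0$, the likelihood ratio $\bar\ell$ of a block is an average of $b$ IID variables with mean one and $\alpha$th moment $D_\alpha(a)^n\ge1$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_l|^\alpha\le2\sum\mathbb E|\xi_l|^\alpha$ for independent centered $\xi_l$ and $1\le\alpha\le2$. Also $(\sqrt t-1)^2\le|t-1|^\alpha$ for $t\ge0$. The squared Hellinger distance between the two laws of the data is therefore at most
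$$
s\,\mathbb E|\bar\ell-1|^\alpha\le4sb^{1-\alpha}D_\alpha(a)^n=p^{1-\alpha\beta+\Lambda_\gamma(\alpha,r)+o(1)}.
$$
If $r<\rho_\gamma(\beta)$, this tends to zero for some $\alpha$, and so does the total variation distance.

For Gaussian errors, the same argument applies with $D_\alpha(a)^n$ replaced by $e^{n\alpha(\alpha-1)a^2/2}=p^{\Lambda_0(\alpha,r)}$. ∎

### A.4 Proof of Theorem 2

Let $\mathcal S$ be the support of $\mu$, and write $H_j=H(X_{\cdot j})$. By the calculation in A.2, $\|\sum_{j\notin\mathcal S}H_j^{(1)}\|=O_{\mathbb P}(\sqrt p)$. The zeroth coordinates of the signal columns sum to $s=o(\sqrt p)$. It thus suffices to find $c>0$ such that, with probability tending to one,
$$
\max\Big\{\Big\|\sum_{j\in\mathcal S}H_j\Big\|^2,\ \sum_{j\in\mathcal S}\|H_j\|^2\Big\}\ge p^{1+c}.\tag{7}
$$
Sums over $j$ in the rest of this proof run over $\mathcal S$.

Since $r>\rho_\gamma(\beta)$, the minimum in (4) is positive. Dividing by $\alpha$ shows that there is $\zeta\in(0,1/2)$ such that, for large $n$,
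$$
s\,D_\alpha(a)^{n/\alpha}\,p^{-(1-1/\alpha)}\ge p^{5\zeta}\qquad\text{for all }1\le\alpha\le2.\tag{8}
$$

**Part (i).** Take $R=p^{1/2+\zeta}$ and $\delta=\zeta/(4r+4)$. Apply Lemma 3 to each signal column, obtaining $u_j$, $\pi_j$ and $U_j=U(q_j^*)$. We distinguish two cases according to the nonrandom number $\sum_j\pi_j$.

*Case 1: $\sum_j\pi_j\ge p^\zeta$.* By (6), the mean of $\sum_j\min(U_j^{1-\delta},1)$ tends to infinity. By pairwise independence, its variance is at most its mean. Hence $\sum_jU_j^{1-\delta}\ge1$ with probability tending to one.

On this event, Hölder's inequality gives $\sum_jU_j\ge s^{-\delta/(1-\delta)}\ge p^{-\zeta}$. By Lemma 1(a),
$$
\sum_j\|H_j\|^2\ge\frac{R^2p^{-\zeta}}{(2+na^2)^2}=p^{1+\zeta-o(1)},
$$
which proves (7).

*Case 2: $\sum_j\pi_j<p^\zeta$.* Put
$$
V_j=\tfrac12\{L(a;X_{\cdot j})+L(-a;X_{\cdot j})\},\qquad \bar V_j=V_jI(|V_j|\le R).
$$
Applying (5) to $q=(1\pm ax)^2/(1+a^2)$ gives $\mathbb E(|V_j|/R)^{2u_j}\le2p^\zeta\pi_j$. Comparing powers of $|V_j|/R$ on either side of one, we obtain
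$$
\begin{aligned}
\mathbb E\bar V_j^2&\le2R^2p^\zeta\pi_j&&\text{for all }j,\\
|\mathbb E\bar V_j-\mathbb EV_j|&\le2Rp^\zeta\pi_j&&\text{if }u_j\ge1/2,\\
|\mathbb E\bar V_j|&\le2Rp^\zeta\pi_j&&\text{if }u_j<1/2.
\end{aligned}\tag{9}
$$

Few columns have $u_j<1/2$. For such a column, take $\alpha=1/(1-u_j)\in[1,2)$. Lemma 2, (5) and (8) give
$$
p^\zeta\pi_j\ge D_\alpha(a)^{n/\alpha}R^{-2u_j}\ge p^{4\zeta}/s.
$$
As $\sum_j\pi_j<p^\zeta$, there are at most $sp^{-2\zeta}\le s/2$ such columns.

For every signal column and large $n$,
$$
\mathbb EV_j=\frac{\sum_{k\text{ even}}\binom nk(a\mu_j)^k}{(1+a^2)^{n/2}}\ge\frac{(1+a^2)^n+(1-a^2)^n}{2(1+a^2)^{n/2}}\ge\frac14(1+a^2)^{n/2},
$$
because $a$ is bounded and $na^2\to\infty$. Combining this with (9), and with (8) at $\alpha=2$, yields
$$
\mathbb E\sum_j\bar V_j\ge\tfrac18p^{1/2+5\zeta}-2p^{1/2+3\zeta},\qquad \operatorname{var}\Big(\sum_j\bar V_j\Big)\le2p^{1+4\zeta}.
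$$
By Chebyshev's inequality, $\sum_j\bar V_j\ge R$ with probability tending to one. On this event, either some $|V_j|$ exceeds $R$, or $\sum_jV_j\ge R$. By Lemma 1(a), $V_j=\langle v,H_j\rangle$ for a single vector $v$ of norm $O(\log p)$. Either possibility therefore implies (7).

**Part (ii).** Here we use (8) only at $\alpha=2$. Choose $\lambda>0$ with $(1+\lambda^2)^n=p^{2\beta-1}$. By (8) and the concavity of $\log(1+\cdot)$, we have $a\ge(1+c)\lambda$. Since $\lambda$ is bounded and $n\lambda^2\ge(2\beta-1)\log p$, it follows that
$$(1+\lambda a)^n\ge p^{2\beta-1+c'}$$
for some $c'>0$.

Let $A_\pm=\sum_j\prod_i(1\pm\lambda X_{ij})$. For large $n$,
$$
\mathbb E(A_++A_-)=s\{(1+\lambda a)^n+(1-\lambda a)^n\}\ge\tfrac12s(1+\lambda a)^n.
$$
Let $w_k$ have entries $(1\pm\lambda\mu_j)^{n-k}$ on $\mathcal S$ and zero elsewhere. Then
$$
\operatorname{var}(A_\pm)=\sum_{k\ge1}\binom nk\lambda^{2k}w_k^{\mathsf T}\Sigma_\varepsilon^{\circ k}w_k\le s(1+\lambda a)^{2n}(1+\lambda^2)^n.
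$$
The variance of $A_++A_-$, divided by its squared mean, is thus $O(p^{3\beta-2})=o(1)$. With probability tending to one,
$$
(1+\lambda^2)^{-n/2}(A_++A_-)\ge\tfrac14p^{1/2+c'},
$$
and Lemma 1(a) gives (7).

In both parts, Proposition 1 bounds the type I error by $1/\log p$. ∎

### A.5 Proof of Corollary 1

The first statement combines Theorems 1 and 2(i). For $\alpha>1$,
$$
\log D_\alpha(a)=\int_\eta^{(2\alpha-1)\eta}\tanh t\,dt<2\alpha(\alpha-1)\eta^2<\tfrac12\alpha(\alpha-1)a^2 .
$$
Hence $\Lambda_\gamma(\alpha,r)<\Lambda_0(\alpha,r)$ when $\gamma>0$. At $r=\rho_0(\beta)$, the minimum in (4) for $\gamma=0$ is attained at some $\alpha>1$. The minimum for $\gamma>0$ is therefore negative, so $\rho_\gamma(\beta)>\rho_0(\beta)$.

The expression in (4) at $\alpha=2$ vanishes at $r_2=(e^{\gamma(2\beta-1)}-1)/(2\gamma)$, so $r_2\le\rho_\gamma(\beta)$. If $\beta<2/3$, the proof of Theorem 2(ii) works for every $r>r_2$ and covers the distributions used in Theorem 1. Thus $r_2\ge\rho_\gamma(\beta)$. ∎

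### A.6 Proof of Theorem 3

The lower bound follows from Theorem 1, since the model contains $B=0$ with standard Gaussian errors.

For the upper bound, condition on the first $n_0$ observations and assume the conclusions of Proposition 2. Write $H_j=H(W_{\cdot j})$ and $\nu_j=\mathbb EW_{ij}$.

*Step 1: the effect of clipping.* If $|\mathbb EY_j|\le3\sqrt{\gamma_n}$, then $\mathbb EY_j^4\le C\omega^{-2}$. Using $\gamma_n\le\omega^8$, we get
$$
|\mathbb E\psi_\tau(Y_j)-\mathbb EY_j|\le\frac{C}{\omega^2\tau^3}\le C\omega^2\sqrt{\gamma_n},\qquad
\mathbb E\{\psi_\tau(Y_j)-Y_j\}^2\le\frac{C}{\omega^2\tau^2}\le C\omega^2.\tag{10}
$$
For two such columns, both $G_{jl}:=\mathbb EW_{ij}W_{il}$ and $\operatorname{cov}(W_{ij},W_{il})$ equal $\{\kappa_{jl}+O(\omega)\}/(1+\sqrt\omega)^2$. In particular, for large $n$,
$$
|G_{jl}|+\omega\le\min\{1,|\kappa_{jl}|+\sqrt\omega\}.\tag{11}
$$
Assumption 1(ii) gives $\sum_l\kappa_{jl}^2\le M^4$. So for each $j$, at most $M^4/\omega=p^{o(1)}$ indices $l$ have $|\kappa_{jl}|>\sqrt\omega$.

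*Step 2: null columns.* Let $J$ be a set of columns with $|\mathbb EY_j|\le\omega^2\sqrt{\gamma_n}$. By (10), $N\nu_j^2\le C\omega^4\log p$ on $J$. Apply Lemma 1(b) with $\delta=\omega$. Using (11) and $(2\sqrt\omega)^m\le1/p$, we obtain
$$
\mathbb E\Big\|\sum_{j\in J}H_j^{(m)}\Big\|^2+\sum_{j\in J}\mathbb E\|H_j^{(m)}\|^2\le Cp^{1+C\omega^3}/\omega.\tag{12}
$$
Under $H_0$, every $\mathbb EY_j$ is zero. The type I error is then at most $Cp^{-\omega/2}/\omega$, which tends to zero because $\omega\ge(\log p)^{-1/2}$.

*Step 3: two bounds for signal columns.* Consider any column $w$ with IID entries bounded by $\tau$, variance at most one and mean $O(\sqrt{\gamma_n})$. Lemma 1(b) with $\delta=\log p/m$ gives
$$
\mathbb E\|H(w)-H^{(m)}(w)\|^2\le2(2+\log p/m)^me^{Cm}=p^{o(1)}.\tag{13}
$$
Since $\tau\sqrt{\gamma_n}\to0$, Bernstein's inequality gives $\sum_iw_i^2\le\{1+o(1)\}N$ with probability at least $1-p^{-2}$. For $\lambda=O(\sqrt{\gamma_n})$ we have $\lambda\tau\to0$, so $L(\lambda;w)>0$. On the event just described, a Taylor expansion gives
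$$
\log L(\lambda;w)\ge\lambda\sum_iw_i-N\lambda^2-o(\log p).\tag{14}
$$
We will also use that, under $H_1$ and for large $p$,
$$
|\hat c_j^{\mathsf T}\mu|\le\frac{s\|\mu\|_{\max}}{p\sqrt\omega}\le p^{-1/2}\|\mu\|_{\max}.\tag{15}
$$

*Step 4: one strong signal.* Suppose that $\max_j|\mu_j|/\sigma_j>2\sqrt{\gamma_n}$, and let $j$ attain the maximum. By (15), $|\mathbb EY_j|\ge\{2-o(1)\}\sqrt{\gamma_n}$.

The map $t\mapsto\mathbb E\psi_\tau(Y_j-\mathbb EY_j+t)$ is nondecreasing. By the calculation in (10), it equals $t+o(\sqrt{\gamma_n})$ at $t=\pm1.95\sqrt{\gamma_n}$. Hence $|\nu_j|\ge b:=1.9\sqrt{\log p/N}$. Also $\operatorname{var}(W_{ij})\le1$, since $\psi_\tau$ is 1-Lipschitz.

Put $w=(b/\nu_j)W_{\cdot j}$, a column with mean $b$. Chebyshev's inequality and (14) with $\lambda=b/2$ give
$$\log L(\lambda;w)\ge Nb^2/4-o_{\mathbb P}(\log p),$$
and $Nb^2/4=0.9025\log p$. By homogeneity of the $h_k$, Lemma 1(a) and (13),
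$$\|H_j^{(m)}\|\ge\|H^{(m)}(w)\|\ge p^{0.9}$$
with probability tending to one. The test then rejects.

*Step 5: many weak signals.* Suppose instead that $\max_j|\mu_j|/\sigma_j\le2\sqrt{\gamma_n}$. By (15), Step 1 applies to all columns, and (12) applies to the columns outside the support $\mathcal S$ of $\mu$. On $\mathcal S$ we have $|\nu_j|\ge\{1-o(1)\}\sqrt{2r\log p/N}$. At least half of these means have the same sign, which we may take to be positive.

Since $r>\rho_0(\beta)$, there is $x\in(0,\sqrt{1-\beta})$ with
$$
\chi:=1-\beta-x^2+\tfrac12(x+\sqrt r)^2>\tfrac12 .
$$
Indeed, if $r<1-\beta$, take $x=\sqrt r$ and use $r>\beta-1/2$. Otherwise $\sqrt r+\sqrt{1-\beta}>1$ by (1), and $x$ slightly below $\sqrt{1-\beta}$ will do.

Let $y=(x+\sqrt r)/2$ and $\lambda=y\sqrt{2\log p/N}$. Apply Lemma 4 to $Z_{ij}=W_{ij}-\nu_j$ on the signal columns with positive mean. The other signal columns also have $L(\lambda;W_{\cdot j})>0$. Hence (14) and a union bound give
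$$
\frac{\log\sum_{j\in\mathcal S}L(\lambda;W_{\cdot j})}{\log p}\ge1-\beta-x^2+2y(x+\sqrt r)-2y^2-o_{\mathbb P}(1)=\chi-o_{\mathbb P}(1).
$$
By Lemma 1(a), $\|\sum_{j\in\mathcal S}H_j\|\ge p^{\chi-o_{\mathbb P}(1)}$. Removing the orders below $m$ changes this norm by $O_{\mathbb P}(sp^{o(1)})$, by (13). Adding the remaining columns changes it by $O_{\mathbb P}(p^{1/2+o(1)})$, by (12). Thus $T_m(W)\ge p^{2\chi-1-o_{\mathbb P}(1)}$, and the test rejects with probability tending to one. ∎

## B Additional proofs

### B.1 Proof of Proposition 2

Let $\Sigma=BB^{\mathsf T}+\Sigma_\varepsilon$. The products averaged in Step 1 of the procedure have bounded variance by Assumption 1(i). Each group mean is within two standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality, each median has the same accuracy with probability at least $1-p^{-3}$. Passing to the nearest positive semidefinite matrix at most doubles the maximum error. So, with probability at least $1-1/p$,
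$$\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{\log p/n_0}\le C\omega^2.$$

A feasible $c$ has $\|c\|_1\le\omega^{-1/2}$ and $\|c\|\le(p\omega)^{-1/2}\le\omega$. Therefore, uniformly over feasible $c$,
$$
(\mathbf 1_j-c)^{\mathsf T}\hat\Sigma(\mathbf 1_j-c)=\|B^{\mathsf T}(\mathbf 1_j-c)\|^2+\sigma_j^2+O(\omega).
$$
Every entry of $P_B$ is at most $M/p$ in absolute value. Hence $c=P_B\mathbf 1_j$ is feasible for large $n$, and it makes the first term on the right vanish. It follows that
$$\hat\sigma_j^2=\sigma_j^2+O(\omega),\qquad\|B^{\mathsf T}(\mathbf 1_j-\hat c_j)\|^2=O(\omega).$$
By the Cauchy–Schwarz inequality,
$$(\mathbf 1_j-\hat c_j)^{\mathsf T}\Sigma(\mathbf 1_l-\hat c_l)=(\Sigma_\varepsilon)_{jl}+O(\omega),$$
which gives the covariance statement. Finally, Minkowski's inequality bounds the $L^4$ norm of $Y_j-\mathbb EY_j$ by $C(1+\|\hat c_j\|_1)\le C\omega^{-1/2}$. ∎

### B.2 Proof of Lemma 1

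(a) For complex $z_0,z_1$ with $|z_0|^2+|z_1|^2=1$,
$$
\prod_i(z_0+z_1x_i)=\sum_kv_k\frac{h_k(x)}{k+1},\qquad v_k=(k+1)\binom Nk^{1/2}z_0^{N-k}z_1^k.
$$
Here $\sum_k|v_k|^2=\mathbb E(\xi+1)^2\le(2+N|z_1|^2)^2$, where $\xi$ is binomial with parameters $N$ and $|z_1|^2$. Taking $(z_0,z_1)$ proportional to $(1,\lambda)$ gives the first claim. Every $q\in\mathcal Q_a$ has $q_1^2\le q_0q_2$, so it equals $|z_0+z_1x|^2$ for such a pair with $|z_1|^2=q_2$. The second claim follows by the Cauchy–Schwarz inequality.

(b) Counting pairs of $k$-subsets whose intersection has size $k-l$ gives
$$
\mathbb Eh_k(x)h_k(y)=\sum_l\binom kl\binom{N-k}lG^{k-l}(\nu\nu')^l.
$$
Now use $\binom{N-k}l|\nu\nu'|^l\le(N|\nu\nu'|)^l/l!\le\delta^le^{N|\nu\nu'|/\delta}$ and the binomial theorem. ∎

### B.3 Proof of Lemma 2

The case $\alpha=1$ is trivial, so let $1<\alpha<2$. We may assume $\mathbb Ex=a$. Otherwise, apply the result to $cx$ with $c=a/\mathbb Ex$, and note that $q(c\,\cdot)+(1-c^2)q_2$ lies in $\mathcal Q_a$ and dominates $q(c\,\cdot)$.

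Let $\Theta$ have the Beta$(2-\alpha,1+\alpha)$ distribution. For all $t>0$,
$$
t^\alpha=1+\alpha(t-1)+\frac{\alpha(\alpha-1)}2\,\mathbb E_\Theta\frac{(t-1)^2}{1-\Theta+\Theta t}.\tag{16}
$$
For $|t-1|<1$ this follows by comparing power series, since $\binom{\alpha}{l+2}=(-1)^l\binom\alpha2\mathbb E\Theta^l$. It extends to $t>0$ by analyticity.

Put $\ell_\theta(x)=a(x-\theta a)/\{1+\theta(1-\theta)a^2\}$. Completing the square gives
$$
\frac{(t-1)^2}{1-\theta+\theta t}\ge2\ell_\theta(x)(t-1)-\ell_\theta(x)^2(1-\theta+\theta t),\tag{17}
$$
with equality when $\ell_\theta(x)=(t-1)/(1-\theta+\theta t)$.

Equality holds for every $\theta$ at the points $(x_\pm,t_\pm)$ of A.3. To see this, let $P_\theta=(1-\theta)P_0+\theta P_1$, which has mean $\theta a$ and variance $1+\theta(1-\theta)a^2$. On the two-point support, $d(P_1-P_0)/dP_\theta$ is an affine function of $x$. Under $P_\theta$ it has mean zero and covariance $a$ with $x$, so it equals $\ell_\theta$.

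Substituting (17) into (16) yields
$$
t^\alpha-\alpha t\,g(x)+(\alpha-1)\tilde q(x)\ge0\qquad(t>0,\ x\in\mathbb R),\tag{18}
$$
where
$$
g=1+\frac{\alpha-1}2\mathbb E_\Theta(2\ell_\Theta-\Theta\ell_\Theta^2),\qquad
\tilde q=1+\frac\alpha2\mathbb E_\Theta\{2\ell_\Theta+(1-\Theta)\ell_\Theta^2\}.
$$
Both are quadratic polynomials. The first is concave, and the second has leading coefficient at most $a^2$. Letting $t\to0$ in (18) shows that $\tilde q\ge0$. Dividing (18) by $t$ and taking the infimum over $t$ shows that $g\le\tilde q^{\,1-1/\alpha}$.

At $x=x_\pm$, the left side of (18) attains its minimum value zero at $t=t_\pm$. Its derivative in $t$ also vanishes there, so $g(x_\pm)=t_\pm^{\alpha-1}$ and $\tilde q(x_\pm)=t_\pm^\alpha$. Consequently,
$$\mathbb E_{P_0}\tilde q=\mathbb E_{P_1}g=D_\alpha(a)\ge1.$$
Since $P_0$ has mean zero and variance one, $q=\tilde q/D_\alpha(a)$ belongs to $\mathcal Q_a$.

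The variable $x$ has the same mean as $P_1$ and no larger variance. As $g$ is a concave quadratic, $\mathbb Eg(x)\ge D_\alpha(a)$. Therefore
$$
\mathbb E\,q(x)^{1-1/\alpha}\ge D_\alpha(a)^{-(1-1/\alpha)}\,\mathbb Eg(x)\ge D_\alpha(a)^{1/\alpha}.\qquad∎
$$

### B.4 Proof of Lemma 3

Let $q^\circ=(1+a^2x^2)/(1+a^2)$ and $\mathcal Q'=(1-\delta)\mathcal Q_a+\delta q^\circ\subset\mathcal Q_a$. Every $q\in\mathcal Q'$ satisfies
$$
c(1+a^2x^2)\le q(x)\le2(1+a^2x^2),\qquad |q'(x)|\le Ca\,q(x).\tag{19}
$$
Define
$$\Psi(q,u)=\log\mathbb E\,U(q)^u=n\log\mathbb E\,q(x_1)^u-2u\log R.$$
This function is concave in $q$ and convex in $u$. It is continuous on $\mathcal Q'\times[0,1-\delta]$, by (19) and dominated convergence. A continuous concave–convex function on a product of compact convex sets has a saddle point (Sion, 1958). Call it $(q^*,u)$ and put $\pi=e^{\Psi(q^*,u)}$. Since $\Psi(q^*,0)=0$, we have $\pi\le1$.

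*Proof of (5).* We have $\Psi(q^\circ,u)\ge-(2r+2)\log p$. For $q\in\mathcal Q_a$, the saddle property and concavity give
$$
\log\pi\ge\Psi\big((1-\delta)q+\delta q^\circ,u\big)\ge(1-\delta)\Psi(q,u)-\delta(2r+2)\log p.
$$
As $\log\pi\le0$ and $\delta<1/2$, this implies (5).

*Proof of (6).* Let $\tilde{\mathbb E}$ denote expectation when the law of each $x_i$ is reweighted in proportion to $q^*(x_i)^u$. Put $S=\log U(q^*)$.

We first bound the variance of $S$ under the new law. Write $e=x_1-\mathbb Ex_1$ and $Q=q^*(x_1)/q^*(\mathbb Ex_1)$. By (19),
$$
\frac{c}{1+a^2e^2}\le Q\le C(1+a^2e^2),\qquad|\log Q|\le C\log(1+a|e|).
$$
Since $u\le1-\delta$, it follows that $Q^u\log^2Q\le Ca^2e^2$. Jensen's inequality also gives $\mathbb EQ^u\ge c$. Hence the variance of $S$ under the new law is at most $Cna^2=O(\log p)$.

Next, $\tilde{\mathbb E}S$ is the derivative of $\Psi(q^*,\cdot)$ at its minimizer $u$. It is therefore nonpositive if $u>0$ and nonnegative if $u<1-\delta$. In every case,
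$$uS^++(1-\delta-u)S^-\le|S-\tilde{\mathbb E}S|.$$
Changing measure and applying Jensen's inequality, we conclude that
$$
\mathbb E\min\{e^{(1-\delta)S},1\}=\pi\,\tilde{\mathbb E}\,e^{-uS^+-(1-\delta-u)S^-}\ge\pi e^{-\tilde{\mathbb E}|S-\tilde{\mathbb E}S|}\ge\pi e^{-C\sqrt{\log p}}.\qquad∎
$$

### B.5 Proof of Lemma 4

We combine a crude second moment bound with concentration, a device used by Frieze (1990). We need Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2), in the following form. Suppose that a sum of independent centered variables bounded by $b$ has variance $v^2$, and that $t\to\infty$ with $tb/v\to0$. Then the sum exceeds $tv$ with probability $e^{-\{1+o(1)\}t^2/2}$.

Let $S_j=\sum_iZ_{ij}$, let $A_j=\{S_j\ge x\sqrt{2N\log p}\}$, and put $\xi=\sum_jI(A_j)$. Then $\mathbb P(A_j)=p^{-x^2+o(1)}$, so $\mathbb E\xi=p^{1-\beta-x^2+o(1)}\to\infty$. If coordinates $j$ and $l$ have covariance $o(1)$, the same bound applied to $S_j+S_l$ gives $\mathbb P(A_j\cap A_l)\le p^{-2x^2+o(1)}$. The remaining pairs contribute at most $p^{o(1)}\mathbb E\xi$ to $\mathbb E\xi^2$. Thus $\mathbb E\xi^2\le p^{o(1)}(\mathbb E\xi)^2$.

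The Paley–Zygmund inequality gives $\mathbb P(\xi\ge\mathbb E\xi/2)\ge p^{-o(1)}$. Writing $F=\log\sum_je^{\lambda S_j}$, we deduce that
$$
\mathbb P\big[F\ge\{1-\beta-x^2+2xy-o(1)\}\log p\big]\ge p^{-o(1)}.\tag{20}
$$

Let $F^{(i)}$ be $F$ computed without observation $i$. Then
$$F-F^{(i)}=\log\sum_jw_je^{\lambda Z_{ij}}$$
for probability weights $w_j$ independent of $Z_i$. Since $\lambda Z_{ij}=o(1)$ uniformly, $|F-F^{(i)}|$ is at most one, and also at most $C\lambda\sum_jw_j|Z_{ij}|$. Its second moment given the other observations is therefore at most $C\lambda^2$.

The $i$th increment of the Doob martingale of $F$ is unchanged when $F$ is replaced by $F-F^{(i)}$. So the increments are bounded by two, and their conditional variances sum to at most $V=CN\lambda^2=O(\log p)$. Freedman's (1975) inequality gives
$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\{-t^2/(2V+4t/3)\}.$$
For fixed $\zeta>0$ and $t=\zeta\log p$, the right side is at most $2p^{-c}$, with $c>0$ depending on $\zeta$. Comparison with (20) forces
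$$\mathbb EF\ge\{1-\beta-x^2+2xy-o(1)\}\log p.$$
The same concentration bound gives $F=\mathbb EF+o_{\mathbb P}(\log p)$, which completes the proof. ∎
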